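# The cost of convergent iterates in nonconvex PDE-constrained optimization with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theorems for nonconvex PDE-constrained optimization drive a criticality measure to zero but leave open whether the iterates converge. We determine how many state and adjoint solves are needed to close this gap when these solves are the only access to the objective. We consider Tikhonov-regularized problems on a bounded convex set in which the Taylor remainder of the unregularized part is bounded by $\|Kh\|^{1+\gamma}/(1+\gamma)$ for a known compact operator $K$. We construct methods whose iterates converge strongly for every such problem. Under further conditions on $K$ and the admissible set we prove matching lower bounds for all deterministic and randomized methods.

For box-constrained boundary control of the heat equation on a square and $\gamma<1$, an $\varepsilon$-stationary point takes polynomially many solves. No method with convergent iterates achieves $\exp(o(\varepsilon^{-\kappa}))$ solves, where $\kappa=(1-\gamma)/(1+\gamma)$. This exponent is sharp, and $\exp(O(\varepsilon^{-\kappa}))$ solves suffice for global minimization to accuracy $\varepsilon$. For $\gamma=1$ the optimal exponent of $1/\varepsilon$ is $(n-1)/2$, provided that $n\ge5$ eigenvalues of $K^*K$ exceed the regularization parameter and none equals it. Finally, we show that box constraints can destroy the Łojasiewicz–Simon inequality even for a quadratic objective with smooth data.

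**Mathematics Subject Classification:** 90C60, 90C26, 49M37, 49M05

**Keywords:** Optimal control, PDE constraints, trust-region methods, convergence of iterates, oracle complexity, Łojasiewicz–Simon inequality

## 1. Introduction

In this paper we study at what cost the iterates of a method for nonconvex PDE-constrained optimization can be made to converge. Ulbrich and Ziems [16] combined a trust-region method with adaptive state and adjoint solvers and proved global convergence to a stationary point. As is customary, this means that the lower limit of the optimality residual is zero. Such a theorem allows the computed control to change by a fixed amount each time the tolerance is tightened. It is natural to hope that a better algorithm would exclude this. We show that, in the generality of their framework, this is impossible without a cost comparable to that of global optimization.

We consider reduced problems of the form

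$$\min_{u\in U_{\rm ad}} f(u):=g(u)+\frac\alpha2\|u\|^2, \tag{1}$$

where $U_{\rm ad}$ is a closed, convex and bounded subset of a Hilbert space $U$. Typically $g(u)=J(S(u))$, where $S$ is the solution operator of a PDE. One state solve and one adjoint solve then yield $g(u)$ and $\nabla g(u)$.

Our example, treated in Section 6, is boundary control of the heat equation,

$$y_t-\Delta y=0\ \text{ in }Q,\qquad y_n+\mathfrak b(y)=u\ \text{ on }\Sigma,\qquad y(0)=y_0,\qquad u_a\le u\le u_b, \tag{2}$$

with $\Omega=(0,1)^2$, $Q=(0,1)\times\Omega$, $\Sigma=(0,1)\times\partial\Omega$ and $U=L^2(\Sigma)$.

The recent adaptive method in [2] is also analyzed in terms of a criticality measure. Without convexity or isolated stationary points, convergence of the whole sequence is usually derived from a Łojasiewicz-type inequality [1], [3], [15]. Such inequalities have been proved for analytic control problems without control constraints [4], [14], and one serves as a hypothesis in [11]. Counterexamples to convergence are known for the gradient flow and for particular families of methods [1], [5], [13]. They do not rule out that another efficient method always converges.

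The number of evaluations needed to find one approximately stationary point has been studied extensively, see [7], [8], [17]. In dimension $n$, the trapping methods of Bubeck and Mikulincer [6] and of Hollender and Zampetakis [9] need about $\varepsilon^{-(n-1)/2}$ evaluations. Lower bounds for methods with few parallel rounds are given in [18]. These results concern a single tolerance and impose no relation between the outputs for different tolerances. We know of no earlier bound on the cost of making these outputs converge.

We assume that the first-order Taylor remainder of $g$ is at most $\|Kh\|^{1+\gamma}/(1+\gamma)$, where $K$ is compact with singular values $\sigma_i$. The case $\gamma<1$ corresponds to the Hölder continuous derivatives admitted in [16]. Our bounds on the number of solves for tolerance $\varepsilon$ are as follows, with $\kappa=\frac{1-\gamma}{2s(1+\gamma)}$.

| Problem class | Sufficient for a small residual | Optimal with convergent iterates |
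|---|---|---|
| $\gamma<1$, $\sigma_i\asymp i^{-s}$ | $O(\varepsilon^{-(1+\gamma)/\gamma})$ | $\exp(\varepsilon^{-\kappa+o(1)})$ |
| $\gamma=1$, $\sigma_{n+1}^2<\alpha<\sigma_n^2$, $n\ge5$ | $O(\varepsilon^{-2})$ | $\varepsilon^{-(n-1)/2+o(1)}$ |

The lower bounds require that $U_{\rm ad}$ is not too thin. This holds if it contains a ball around zero, and it holds for the linear case of (2) with $u_a<0<u_b$. They apply to weak convergence and to randomized methods with exact solves. We also show that the usual remedy, analyticity of $f$, fails under box constraints: a trust-region iteration can have a continuum of accumulation points on a quadratic problem governed by (2).

The lower bounds hold along a sequence of tolerances, for objectives of finite smoothness that are known only through the solver. They are not statements about one fixed tracking functional. Our algorithms serve to show that these bounds are sharp. They use the constants of the problem class, and we count only their solver calls.

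Section 2 contains the assumptions and the cost model. We develop two convergent methods in Section 3 and analyze them in Section 4. The lower bounds are proved in Section 5, and Section 6 treats (2).

**Notations.** $P_D$ is the projection onto a closed convex set $D$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. We write $[\cdot]_\gamma$ for the Hölder seminorm. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Optimality conditions and solver calls

We work under the following assumption.

**Assumption 2.1.** *$U$ and $H$ are real Hilbert spaces, $U_{\rm ad}\subset U$ is nonempty, closed, convex and bounded, and $\alpha,\gamma\in(0,1]$. The linear operator $K:U\to H$ is compact with singular values $\sigma_1\ge\sigma_2\ge\dots$, and $M\ge\max\{\|K\|,\|K\|^{1+\gamma}\}$. For all $u,v\in U_{\rm ad}$ the following holds.*

- **A1** $\ |g(v)-g(u)-(\nabla g(u),v-u)|\le\frac1{1+\gamma}\|K(v-u)\|^{1+\gamma}$.
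- **A2** $\ \|\nabla g(u)\|\le M$ *and* $\|\nabla g(u)-\nabla g(v)\|\le M\|u-v\|^\gamma$.

We fix $U_{\rm ad},\alpha,\gamma,K,M$ and denote by $\mathcal F$ the class of all such $f$. It contains every $f$ with

$$g=J\circ K,\qquad \|\nabla J\|_\infty\le1,\qquad[\nabla J]_\gamma\le1. \tag{3}$$

By A1, $g$ is weakly sequentially continuous. Hence (1) has a global solution, whose value we denote by $f^*$.

### 2.1. Optimality conditions

A control $u\in U_{\rm ad}$ is stationary if the criticality measure

$$\chi(u):=\|u-P_{U_{\rm ad}}(u-\nabla f(u))\|$$

vanishes, and $\varepsilon$-stationary if $\chi(u)\le\varepsilon$.

### 2.2. Methods and their cost

A *solver call* at $u$ with tolerance $\delta$ returns $g(u)$ and $\nabla g(u)$, each with error at most $\delta$. In the lower bounds we grant more: calls may be made anywhere in $U$, and they return the exact value and all existing derivatives.

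A *method* makes an infinite sequence of calls, each a measurable function of the previous answers and of a random seed. It marks infinitely many of the called points in $U_{\rm ad}$ as its *iterates*. A method that stops is regarded as repeating its last iterate. The other called points are auxiliary and need not converge.

We denote by $N(\varepsilon)$ the number of calls up to and including the first $\varepsilon$-stationary iterate, with $N(\varepsilon)=\infty$ if there is none.

### 2.3. Assumptions on the smoothing operator

Fix $c_0\in(0,1]$. A finite-dimensional subspace $V\subset U$ is called *$A$-resolved* if

$$\|\Pi_Vu\|\le A\|Ku\|\quad\forall u\in U,\qquad\{v\in V:\|v\|\le c_0/A\}\subset U_{\rm ad}. \tag{4}$$

In the Hölder case $\gamma<1$ we use the following conditions, with $s>0$ and $\kappa:=\frac{1-\gamma}{2s(1+\gamma)}$.

- **H1** $\ \sigma_i\le Ci^{-s}$ for all $i$.
- **H2** There are subspaces $V_1\subset V_2\subset\dots$ such that $\dim V_d=d$ and $V_d$ is $Cd^s$-resolved.

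In the Lipschitz case $\gamma=1$ we use the following conditions, with an integer $n\ge2$.

- **L1** $\ \sigma_{n+1}^2<\alpha$.
- **L2** There is an $A$-resolved subspace $V$ with $\dim V=n$ and $\alpha A^2<1$.

H1 and L1 enter the upper bounds, and H2 and L2 the lower bounds. If $U_{\rm ad}$ contains a ball around zero, we can take spans of singular vectors and a small $c_0$. Then H2 follows from $\sigma_i\ge ci^{-s}$, and L2 from $\sigma_n^2>\alpha$.

## 3. Two multilevel algorithms with convergent iterates

### 3.1. Main components

Both algorithms first select a starting point by decisions that change only finitely often on each level. They then apply a descent method that cannot move far from this point.

**3.1.1. Local descent.** The following estimate is standard, cf. [8]. We need it along the entire path.

**Lemma 3.1.** *Let $\Phi$ be bounded below on a closed convex set $D$, with*

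$$\Phi(v)\le\Phi(u)+(\nabla\Phi(u),v-u)+L\|v-u\|^{1+\gamma}\qquad\text{for }u,v\in D,\ \|v-u\|\le1.$$

*Let $\varepsilon\in(0,1]$ and $u^0\in D$. There is a procedure that uses gradients of accuracy $\varepsilon/4$ and reaches an $\varepsilon$-stationary point of $\Phi$ on $D$ after at most $C(\Phi(u^0)-\inf_D\Phi)\varepsilon^{-(1+\gamma)/\gamma}$ steps. Every point $y$ on its polygonal path satisfies*

$$\Phi(y)\le\Phi(u^0)-\tfrac\varepsilon8\|y-u^0\|. \tag{5}$$

*Proof.* Let $\tilde G$ be the computed gradient at $u$, and put $d=P_D(u-\tilde G)-u$. If $\|d\|\le\varepsilon/2$, then $u$ is $\varepsilon$-stationary and we stop.

Otherwise we move the distance $\Delta=\min\{\varepsilon/2,(\varepsilon/(8L))^{1/\gamma}\}$ in the direction $d/\|d\|$, which is feasible. Since $(\tilde G,d)\le-\|d\|^2$, the directional derivative is at most $-\varepsilon/4$. After a distance $t\le\Delta$ the decrease is thus at least $\varepsilon t/4-Lt^{1+\gamma}\ge\varepsilon t/8$. Summation gives both assertions. □

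Applied to $f$ with $\varepsilon=2^{-k}$, $k=1,2,\dots$, the lemma gives a method with

$$N(\varepsilon)\le C\varepsilon^{-(1+\gamma)/\gamma}\qquad\forall f\in\mathcal F. \tag{6}$$

**3.1.2. Trust regions in the state norm.** For $\eta>0$ and $v\in U_{\rm ad}$ let

$$T_v=\{u\in U_{\rm ad}:\|K(u-v)\|\le\eta^{1/(1+\gamma)}\}.$$

A call at $v$ with tolerance $\eta/(1+\operatorname{diam}U_{\rm ad})$ returns $\tilde g$ and $\tilde G$. By A1,

$$q_v(u):=\tilde g+(\tilde G,u-v)+\tfrac\alpha2\|u\|^2\quad\text{satisfies}\quad|q_v-f|\le2\eta\ \text{ on }T_v. \tag{7}$$

We denote the minimizer of $q_v$ on $T_v$ by $v^+$. These steps will be used in a branch-and-bound scheme. For branch and bound in Hilbert spaces see also [10].

**3.1.3. Reduction to $n$ variables.** Let $\gamma=1$ and let L1 hold. With the right singular vectors $e_i$ of $K$ we put $K_nu=(\sigma_i(u,e_i))_{i\le n}$ and define the partial Moreau envelope

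$$F(z)=\min_{u\in U_{\rm ad}}\Big(f(u)+\tfrac12|K_nu-z|^2\Big),\qquad z\in D_0.$$

Here $D_0\subset\mathbb R^n$ is a cube of side length $h_0$ that contains $K_nU_{\rm ad}$.

By A1, the inner objective is strongly convex with modulus $\alpha-\sigma_{n+1}^2$. Hence its minimizer $u(z)$ is unique and Lipschitz continuous in $z$. Using $u(z)$ as a competitor at $z'$, we obtain

$$\nabla F(z)=z-K_nu(z),\qquad F(z')\le F(z)+\nabla F(z)\cdot(z'-z)+\tfrac12|z'-z|^2. \tag{8}$$

Since $z-\nabla F(z)\in D_0$, the criticality measure of $F$ on $D_0$ is $|\nabla F|$. The optimality condition for $u(z)$ and the nonexpansiveness of $P_{U_{\rm ad}}$ give

$$\chi(u(z))\le\sigma_1|\nabla F(z)|. \tag{9}$$

By A2, the projected gradient map of the inner problem with a small fixed step is a contraction. Thus $u(z)$, $F(z)$ and $\nabla F(z)$ can be computed to accuracy $\eta$ with $O(1+|\log\eta|)$ inexact calls.

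On level $l$ we divide $D_0$ into cubes of side length $h_l=2^{-l}h_0$. We call their closed $(n-1)$-dimensional faces *facets* and order the facets of each level once and for all. Let $v(E)=\min_EF$.

At a minimizer on $E$, the gradient is orthogonal to the smallest face of $E$ containing that point. By (8), a uniform grid of width $c\sqrt\eta$ on $E$, including its faces, therefore contains a point with value at most $v(E)+\eta/2$. Evaluating $F$ on this grid with accuracy $\eta/2$ gives a number $\tilde v(E)$ and a point $z_E\in E$ with

$$|\tilde v(E)-v(E)|\le\eta,\qquad F(z_E)\le v(E)+2\eta. \tag{10}$$

The grid has $O(1+\eta^{-(n-1)/2})$ points.

### 3.2. Statement of the algorithms

The first algorithm applies to all of $\mathcal F$. Its selection rule is the classical choice of the leftmost branch in König's lemma.

**Algorithm 3.2.**

- **S0** Set $\eta_j=2^{-j}$ and $\rho_j=(8\eta_j/\alpha)^{1/2}$ for $j\ge1$, and $\rho_0=\operatorname{diam}U_{\rm ad}$. Let $Z_0$ consist of one admissible point. Choose increasing integers $j(k)\ge k$ with $j(k)-k\to\infty$.

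For $k=1,2,\dots$, carry out S1 and S2 for each level $j\le j(k)$ not yet treated, and then S3 and S4.

- **S1** For each $z\in Z_{j-1}$ cover $\{u\in U_{\rm ad}:\|u-z\|\le\rho_{j-1}\}$ by the least possible number of trust regions $T_v$ with $\eta=\eta_j$. Compute all $v^+$.
- **S2** Let $Z_j$ consist of those $v^+$ for which $q_v(v^+)$ is within $4\eta_j$ of the least such value on level $j$. Fix an order of $Z_j$.
- **S3** Call $(z_1,\dots,z_j)$ a *chain* if $z_i\in Z_i$ and $\|z_{i+1}-z_i\|\le\rho_i+\rho_{i+1}$ for all $i$. Let $\hat z_k$ be the last entry of the lexicographically first chain of length $j(k)$.
- **S4** Compute the iterate $u_k$ by Lemma 3.1 for $f$, starting from $\hat z_k$, with tolerance $2^{-k}$.

The second algorithm requires $\gamma=1$ and L1. The idea of trapping a descent path between sampled walls is due to [6], see also [9]. We add a rule for breaking ties that makes the traps stabilize as the tolerance tends to zero.

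**Algorithm 3.3.** For $k=1,2,\dots$ proceed as follows.

- **S0** Set $\varepsilon=2^{-k}$, $m=\lceil\log_2(k+1)\rceil$, $\eta=\varepsilon h_m/(200m^2)$ and $\mu=12m\eta$. Let $E_0$ be the first facet of $D_0$.
- **S1** For $l=1,\dots,m$, assign to each facet $E\subset D_{l-1}$ of level $l$ the score $\tilde v(E)-l\mu$ if $E\subset E_{l-1}$, and $\tilde v(E)$ otherwise. Let $E_l$ be the first facet whose score is within $2\eta$ of the least score, and set
$$D_l=\{z\in D_{l-1}:\operatorname{dist}_\infty(z,E_l)\le h_l\}.$$
- **S2** Compute $z_k$ by Lemma 3.1 for $F$ on $D_0$, starting from $z_{E_m}$, with tolerance $\varepsilon$.
- **S3** Compute $u_k\in U_{\rm ad}$ with $\|u_k-u(z_k)\|\le\varepsilon$, call the solver there, and mark $u_k$ as an iterate.

## 4. Convergence analysis

### 4.1. Convergence of Algorithm 3.2

**Lemma 4.1.** *Let $\bar u$ be a global solution of (1). For every $j\ge1$, the set $Z_j$ is finite, contains a point within distance $\rho_j$ of $\bar u$, and satisfies $f\le f^*+8\eta_j$ on $Z_j$.*

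*Proof.* The coverings in S1 are finite because $K$ is compact. By induction, $\bar u$ lies in some $T_v$ of level $j$. By (7), all computed model minima are at least $f^*-2\eta_j$, whereas

$$q_v(v^+)\le q_v(\bar u)\le f^*+2\eta_j.$$

Hence $v^+\in Z_j$, and strong convexity of $q_v$ gives

$$\tfrac\alpha2\|\bar u-v^+\|^2\le q_v(\bar u)-q_v(v^+)\le4\eta_j.$$

Every retained model minimum is at most $f^*+6\eta_j$, so (7) yields the last assertion. □

**Theorem 4.2.** *Let Assumption 2.1 hold. Then the iterates of Algorithm 3.2 converge strongly to a global solution of (1).*

*Let in addition $\gamma<1$ and H1 hold. Then S1 and S2 find a point with $f\le f^*+\varepsilon$ within $\exp(C\varepsilon^{-\kappa})$ calls. Moreover, for every function $B$ with $\varepsilon^\kappa\log B(\varepsilon)\to\infty$ as $\varepsilon\to0$, the levels $j(k)$ can be chosen such that $N(\varepsilon)\le B(\varepsilon)$ for all small $\varepsilon$ and all $f\in\mathcal F$.*

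*Proof.* By Lemma 4.1 there are chains of every length. Every initial segment of a chain is a chain. Hence the first $i$ entries of the first chain of length $j\ge i$ are lexicographically nondecreasing in $j$. They range over a finite set, so they are eventually constant.

If $z_i^*$ is the final $i$th entry, then

$$\|\hat z_k-z_i^*\|\le2\sum_{l\ge i}\rho_l\qquad\text{for all large }k.$$

Thus $(\hat z_k)$ is a Cauchy sequence, and its limit is a global solution by Lemma 4.1. By (5),

$$\|u_k-\hat z_k\|\le64\cdot2^{k-j(k)}\to0,$$

so $(u_k)$ has the same limit.

Now let H1 hold. The image of the unit ball under $K$ lies within $Cd^{-s}$ of a $d$-dimensional ellipsoid with semiaxes $Ci^{-s}$. By comparison of volumes, this ellipsoid is covered by at most

$$3^d\prod_{i\le d}(d/i)^s\le(3e^s)^d$$

balls of radius $Cd^{-s}$. Consequently, each covering in S1 needs at most $(3e^s)^d$ trust regions once $C\rho_{j-1}d^{-s}\le\eta_j^{1/(1+\gamma)}$. This holds for some $d\le C\eta_j^{-\kappa}$.

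Since $\sum_{i\le j}\eta_i^{-\kappa}\le C\eta_j^{-\kappa}$, the levels up to $j$ need at most $\exp(C2^{\kappa j})$ calls. This proves the bound for global minimization.

The cost of S4 is polynomial in $2^k$. Therefore $N(\varepsilon)\le\exp(C2^{\kappa j(k)})$ for $2^{-k}\le\varepsilon<2^{1-k}$. It remains to let $j(k)-k$ grow so slowly that

$$2^{\kappa(j(k)-k)}=o\Big(\inf_{\varepsilon<2^{1-k}}\varepsilon^\kappa\log B(\varepsilon)\Big).\qquad\square$$

### 4.2. Convergence of Algorithm 3.3

Each $D_l$ is a box made of cubes of level $l$. It contains $E_l$ and has side lengths at most $3h_l$.

**Lemma 4.3.** *The descent path in S2 stays in $D_m$.*

*Proof.* Write $v_l=v(E_l)$. Let $\iota_l=0$ if $E_l\subset E_{l-1}$, and $\iota_l=1$ otherwise. Some facet of level $l$ inside $E_{l-1}$ has the minimum $v_{l-1}$. We compare the score of $E_l$ with the score of this facet and with that of an arbitrary facet $E\subset D_{l-1}$ of level $l$. By (10), this gives

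$$v_l\le v_{l-1}+4\eta-\iota_l\,l\mu,\qquad v(E)\ge v_l-l\mu-4\eta. \tag{11}$$

Let $z=z_{E_m}$ and suppose that the path leaves $D_m$. Then it contains a point $y\in D_m$ with $\operatorname{dist}_\infty(y,E_l)=h_l$ for some $1\le l\le m$. This point lies on a facet of level $l$ in $D_{l-1}$. By (10) and (11),

$$F(z)-F(y)\le(4m+6)\eta+l\mu-\sum_{i>l}\iota_i\,i\mu .$$

If $\iota_i=1$ for some $i>l$, the right-hand side is at most $(4m+6)\eta-\mu<0$, contrary to (5).

Otherwise $z\in E_l$, and so $|y-z|\ge h_m$. The right-hand side is then at most $22m^2\eta<\varepsilon h_m/8$, which again contradicts (5). □

**Theorem 4.4.** *Let Assumption 2.1 hold with $\gamma=1$, and let L1 hold. Then the iterates of Algorithm 3.3 converge strongly to a stationary point of (1), and*

$$N(\varepsilon)\le C\varepsilon^{-\max\{2,(n-1)/2\}}|\log\varepsilon|^C\qquad\text{for }0<\varepsilon\le1/4.$$

*Proof.* We show by induction on $l$ that $E_l$ and $D_l$ are independent of $k$ for large $k$. Suppose that this holds up to level $l-1$.

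Let $\mathcal M$ be the set of facets of level $l$ in $D_{l-1}$ with the least exact value $v(E)$. Let $\mathcal M'$ consist of its members inside $E_{l-1}$ if there are any, and let $\mathcal M'=\mathcal M$ otherwise.

Since $\eta\to0$ and $l\mu\to0$, the facets outside $\mathcal M$ eventually fail the test in S1. Those in $\mathcal M\setminus\mathcal M'$ fail because $l\mu>4\eta$. The scores on $\mathcal M'$ differ by at most $2\eta$, so all members of $\mathcal M'$ then pass. Hence $E_l$ is eventually the first member of $\mathcal M'$.

By Lemma 4.3, $(z_k)$ is a Cauchy sequence. Since $u(\cdot)$ is Lipschitz continuous, $(u_k)$ converges. By (9) and A2, $\chi(u_k)\le C2^{-k}$, so the limit is stationary.

Each level in S1 involves a bounded number of facets, and $\eta\ge c2^{-k}k^{-3}$. Thus S1 needs at most $C2^{k(n-1)/2}k^C$ calls, while S2 and S3 need at most $Ck2^{2k}$. Summation over $k$ completes the proof. □

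## 5. Lower bounds for all methods

We construct a valley that is tilted alternately toward its two ends, by smaller and smaller amounts. Each tilt vanishes on a thin channel in which the next stage takes place. To remain near one end, a method must find the channel there before it is due to deliver its next accurate iterate.

Hiding a small set among many candidates is classical [12], and the chain argument below is of the type used in [7]. The main point is to iterate the construction without creating other stationary points at which a method could stay.

### 5.1. One stage

We fix smooth functions with the following properties.

- $\beta$ is even and convex and vanishes exactly on $[-1,1]$. Moreover $\beta''\le1$, with equality outside $[-2,2]$.
- $\theta_1,\theta_2:[0,\infty)\to[0,1]$ are nondecreasing and equal to $1$ on $[2,\infty)$. Further, $\theta_1=0$ on $[0,\frac14]$, $\theta_1'>0$ on $(\frac14,2)$, and $\theta_2=0$ on $[0,1]$.
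- $\psi_1$ is nondecreasing, zero on $(-\infty,-\frac12]$ and constant on $[3,\infty)$, with $\psi_1'\ge1$ on $[-\frac14,2]$.
- $\psi_2\ge0$ equals $1$ on $(-\infty,-1]$ and is positive exactly on $(-\infty,-\frac34)$.

Let $W$ be a finite-dimensional Euclidean space and $0<r\le R$. Let $\mathcal Z$ be a maximal subset of $\{\|w\|\le R/2\}$ with pairwise distances greater than $4r$. Comparison of volumes gives

$$\#\mathcal Z\ge(R/(8r))^{\dim W}. \tag{12}$$

A *secret* is a vector $(\xi_1,\dots,\xi_{m+1})\in\mathcal Z^{m+1}$. We put $\xi_0=0$ and $\xi=\xi_{m+1}$, and we fix nodes $-\frac34=\tau_0<\dots<\tau_{m+1}=-\frac12$. The curve $\Gamma:\mathbb R\to W$ equals $0$ to the left of $\tau_0$ and $\xi$ to the right of $\tau_{m+1}$. On $[\tau_{i-1},\tau_i]$ it passes from $\xi_{i-1}$ to $\xi_i$ by convex combinations with fixed weights, chosen so that $\Gamma$ is smooth.

For $a,b>0$ and $\rho=\rho(t,w):=4\|w-\Gamma(t)\|/r$ we define

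$$G(t,w)=a\psi_1(t)\,\theta_2\Big(\frac{\|w-\xi\|}r\Big)+b\,\theta_1(\rho)+b\,\theta_2(\rho)\Big(2+\arctan t+\psi_2(t)\frac{\|w\|^2}{1+\|w\|^2}\Big). \tag{13}$$

This function is smooth and bounded, together with all its derivatives.

**Lemma 5.1.** *Let $h=\alpha\ell^2\beta$ with $\ell>0$, and let $a\le h'(2)$. Let $\mu$ be smooth, nondecreasing and zero on $[0,R]$. Then $\Phi(t,w)=h(t)+\mu(\|w\|)+G(t,w)$ has the following properties.*

1. *$\Phi=h(t)+b\theta_1(\rho)$ where $\rho\le1$.*
2. *Every stationary point of $\Phi$ satisfies $\rho\le1/4$.*
3. *$\partial_t\Phi\ge a$ where $t\ge-1/4$ and $\|w-\xi\|>2r$.*

*Proof.* Where $\rho\le2$ we have $\|w\|\le R$, so the term $\mu$ vanishes. The first term of (13) vanishes there as well, since either $\psi_1(t)=0$ or $\Gamma(t)=\xi$. This gives 1.

If $1/4<\rho<2$, we differentiate with respect to $w$ in the direction $w-\Gamma(t)$. The second term of (13) has a positive derivative. The third has a nonnegative derivative, because $\Gamma(t)=0$ whenever $\psi_2(t)>0$.

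If $\rho\ge2$, then $\theta_1(\rho)=\theta_2(\rho)=1$, with vanishing derivatives. For $t<-3/4$ we have $w\ne0$, $\psi_1(t)=0$ and $\psi_2(t)>0$, so the derivative in the direction $w$ is positive. For $t\ge-3/4$ we have

$$\partial_t\Phi=h'(t)+a\psi_1'(t)\,\theta_2(\|w-\xi\|/r)+\frac b{1+t^2}>0.$$

This proves 2. The same formula gives 3, since $\psi_1'\ge1$ on $[-\frac14,2]$ and $h'\ge a$ on $[2,\infty)$. □

### 5.2. Assembling the stages

Let $B:(0,1)\to[1,\infty)$ satisfy one of the following two conditions:

$$\gamma<1,\quad\text{H2 holds},\quad\liminf_{\varepsilon\to0}\varepsilon^\kappa\log B(\varepsilon)=0; \tag{14}$$

$$\gamma=1,\quad\text{L2 holds},\quad\liminf_{\varepsilon\to0}\varepsilon^{(n-1)/p}B(\varepsilon)=0\ \text{ for an integer }p\ge2. \tag{15}$$

To cancel the regularization term on a ball of a subspace $W$ we use

$$\Psi_{W,R}(u)=\alpha R^2\beta(\|\Pi_Wu\|/R)-\tfrac\alpha2\|\Pi_Wu\|^2.$$

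Its gradient is bounded by $2\alpha R$, and its Hessian lies between $-\alpha\Pi_W$ and $0$. We shall also use the elementary inequality

$$[\nabla\varphi]_\gamma\le(2\|\nabla\varphi\|_\infty)^{1-\gamma}\|\nabla^2\varphi\|_\infty^\gamma. \tag{16}$$

*The initial function.* Let $V^0=V_1$ in case (14) and $V^0=V$ in case (15), and let $A_0$ be its constant in (4). Choose a unit vector $e\in V^0$ and put

$$W_0=V^0\ominus\mathbb Re,\qquad x(u)=(u,e)/\ell,\qquad\varphi_0=\Psi_{\mathbb Re,\ell}+\Psi_{W_0,\ell}.$$

We fix $\ell>0$ so small that

$$A_0\|\nabla\varphi_0\|_\infty\le\alpha c_0/2,\qquad\vartheta:=1-A_0^{1+\gamma}[\nabla\varphi_0]_\gamma>0.$$

The second inequality follows from (16) if $\gamma<1$, and from $\alpha A_0^2<1$ if $\gamma=1$.

*The stages.* Stage $j\ge1$ uses a function $G_j$ of the form (13) on a space $W_j\perp e$. Its parameters carry the index $j$.

- In case (14), $V^j=V_{d_j}$ for some $d_j>\dim V^{j-1}$, and $W_j=V^j\ominus V^{j-1}$, $R_j=16r_j$.
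- In case (15), $V^j=V$, $W_j=W_0$, $R_1=\ell$ and $R_{j+1}=r_j/16$.

Let $A_j$ be the constant of $V^j$ in (4). We use the sheared coordinates

$$\Xi_j(u)=u-\sum_{i<j}\Gamma_i\big((-1)^ix(u)\big),\qquad t_j=(-1)^jx(u),\qquad w_j=\Pi_{W_j}\Xi_j(u).$$

The map $\Xi_j$ is a diffeomorphism that preserves $x$. With $\rho_j=4\|w_j-\Gamma_j(t_j)\|/r_j$ we set

$$O_j=\{u:\rho_i<1\text{ for }1\le i\le j\},\qquad\Theta_j=\prod_{i=1}^j(1-\theta_2(\rho_i)).$$

In particular, $O_0=U$ and $\Theta_j=1$ on $O_j$. Finally, let

$$\varphi_j=\Theta_{j-1}\,G_j(t_j,w_j)+\begin{cases}\Psi_{W_j,R_j}&\text{in case (14)},\\0&\text{in case (15)},\end{cases}\qquad f_j=\frac\alpha2\|\cdot\|^2+\sum_{i=0}^j\varphi_i .$$

**Lemma 5.2.** *The parameters and a sequence $\varepsilon_j\to0$ can be chosen, independently of the secrets, such that*

$$m_j\ge B(\varepsilon_j)+j,\qquad\#\mathcal Z_j\ge2^{j+1}m_j, \tag{17}$$

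*and such that the following holds for all secrets. The limit $f=\lim f_j$ exists and satisfies (3). In case (15), $J$ is of class $C^p$ with bounded derivatives up to order $p$. For all $u\in U_{\rm ad}$ and $j\ge1$,*

$$\chi(u)\le\varepsilon_j\ \text{ and }\ \|w_j(u)-\xi^{(j)}\|>2r_j\quad\Longrightarrow\quad(-1)^jx(u)<-\tfrac14, \tag{18}$$

*where $\xi^{(j)}$ is the last entry of the secret of stage $j$.*

*Proof.* *Step 1: Normal form.* On $O_{j-1}$ we have

$$f_j=h(t_j)+\mu_j(\|w_j\|)+G_j(t_j,w_j)+(\text{a function of the component of }\Xi_j(u)\text{ orthogonal to }e\text{ and }W_j). \tag{19}$$

Here $\mu_j(t)=\alpha R_j^2\beta(t/R_j)$ in case (14) and for $j=1$. In case (15) with $j>1$ we have $\mu_j(t)=b_{j-1}\theta_1(4t/r_{j-1})$.

Indeed, (19) is immediate for $j=1$. On $O_j$, Lemma 5.1(1) replaces $\mu_j+G_j$ by $b_j\theta_1(\rho_j)$, and $\rho_j=4\|\Pi_{W_j}\Xi_{j+1}(u)\|/r_j$. In case (15) this term is $\mu_{j+1}(\|w_{j+1}\|)$. In case (14) it joins the last term of (19), while $\Psi_{W_{j+1},R_{j+1}}$ and the regularization produce $\mu_{j+1}$. This gives (19) for $j+1$.

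*Step 2: Requirements on stage $j$.* Suppose that the earlier stages have been chosen and that all zeros of $\nabla f_{j-1}$ lie in $O_{j-1}$. The map $u\mapsto\nabla f_{j-1}(u)-\alpha u$ is bounded and has finite-dimensional range. Hence every sequence along which $\nabla f_{j-1}\to0$ has a convergent subsequence. Since $O_{j-1}$ is open, there is $\nu>0$ with

$$\|\nabla f_{j-1}\|\ge\nu\quad\text{outside }O_{j-1}.$$

Let $\Lambda$ bound the norm of $\partial u/\partial t_j$ in the coordinates $\Xi_j$. The earlier stages have only finitely many secrets, so $\nu$ and $\Lambda$ can be chosen independently of them.

We set $a_j=3\Lambda\varepsilon_j$ and $m_j=\lceil B(\varepsilon_j)\rceil+j$. Besides (17) we require

$$\varepsilon_j\le\min\{\nu/6,2^{-j}\},\qquad b_j\le a_j\le\min\{h'(2),2^{-j}\},\qquad r_j\le R_j,$$

and

$$A_j^{1+\gamma}[\nabla\varphi_j]_\gamma<2^{-j}\vartheta,\qquad A_j\|\nabla\varphi_j\|_\infty<2^{-j-1}\alpha c_0,\qquad\|\nabla\varphi_j\|_\infty<\min\Big\{\frac\nu2,\ \min_{1\le i<j}2^{-j}\varepsilon_i\Big\}. \tag{20}$$

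In case (15) we also require that the derivatives of $\varphi_j$ of orders $1,\dots,p$ have supremum norm below $2^{-j}$.

The bounds on $\varphi_j$ are strict, and $b_j$ is chosen last. It therefore suffices to satisfy them with $b_j=0$. In Step 3, the constants $c,C$ may depend on $j$ and on the earlier stages, but not on $\varepsilon_j$ or $\dim W_j$.

*Step 3: Choice of the parameters.* In case (14) we take $r_j=\sqrt{a_j}$. Then $\|\nabla\varphi_j\|_\infty\le Cr_j$ and $\|\nabla^2\varphi_j\|_\infty\le C$. By (16), the first inequality in (20) holds if $d_j^{s(1+\gamma)}r_j^{1-\gamma}$ is below a small constant. We may thus take

$$d_j=\lfloor c\,\varepsilon_j^{-\kappa}\rfloor .$$

With this choice $A_jr_j\le Cr_j^{2\gamma/(1+\gamma)}$, so all requirements other than (17) hold for small $\varepsilon_j$. By (12), $\#\mathcal Z_j\ge2^{d_j-\dim V^{j-1}}$. Hence (14) provides arbitrarily small $\varepsilon_j$ for which (17) holds as well.

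In case (15) we define $r_j$ by $a_j=\lambda r_j^p$. For $r_j\le1$, the derivatives of $\varphi_j$ up to order $p$ are bounded by $C\lambda$, and $\|\nabla\varphi_j\|_\infty\le C\lambda r_j$. We first fix a small $\lambda>0$. Then all requirements other than (17) hold for small $\varepsilon_j$. By (12), $\#\mathcal Z_j\ge c\,\varepsilon_j^{-(n-1)/p}$, so (15) allows us to satisfy (17).

In both cases,

$$\|\nabla f_j\|\ge\nu/2\ge3\varepsilon_j\quad\text{outside }O_{j-1}. \tag{21}$$

Inside $O_{j-1}$, (19) and Lemma 5.1(2) show that every zero of $\nabla f_j$ has $\rho_j\le1/4$. Thus all zeros lie in $O_j$, and the induction continues.

*Step 4: The limit.* By (4), $\Pi_{V^j}=T_jK$ for a linear operator $T_j:H\to V^j$ with $\|T_j\|\le A_j$. The function $\varphi_j$ depends only on $\Pi_{V^j}u$, and $|\varphi_j(0)|\le C2^{-j}$ with $C$ independent of $j$. By (20), $J=\sum_{j\ge0}\varphi_j\circ T_j$ is well defined and satisfies (3). In case (15) it has the asserted smoothness.

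By (4) and (20), $-\nabla\varphi_j/\alpha\in2^{-j-1}U_{\rm ad}$ for all $j\ge0$. Hence $-\nabla g(u)/\alpha\in U_{\rm ad}$. For admissible $u$ it follows that

$$u-\nabla f(u)=(1-\alpha)u+\alpha\big(-\nabla g(u)/\alpha\big)\in U_{\rm ad},$$

and so $\chi(u)=\|\nabla f(u)\|$.

If $\chi(u)\le\varepsilon_j$, then (20) gives $\|\nabla f_j(u)\|\le2\varepsilon_j$. By (21), $u\in O_{j-1}$. Moreover, $|\partial f_j/\partial t_j|\le2\Lambda\varepsilon_j<a_j$. Now (19) and Lemma 5.1(3) imply (18). □

### 5.3. The channels remain hidden

We now draw all entries of all secrets independently and uniformly.

**Lemma 5.3.** *For every method, the probability that one of its first $m_j$ calls satisfies $\|w_j-\xi^{(j)}\|\le2r_j$ is at most $2^{-j}$.*

*Proof.* We condition on the seed and on the secrets of all other stages, and we omit the index $j$. The coordinates $t(u)$ and $w(u)$ are then fixed functions. For $1\le i\le m$ consider the closed set

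$$\mathcal D_i=\{u:\|w-\xi\|\le2r\}\cup\{u:t\ge\tau_i,\ \rho\le2\}.$$

Suppose that two secrets share $\xi_1,\dots,\xi_i$ and that $u\notin\mathcal D_i$ for both. We claim that the two objectives agree near $u$. The first term of (13) equals $a\psi_1(t)$ there for both secrets. If $t<\tau_i$, the two curves $\Gamma$ agree near $t$, and hence so do all remaining terms, including those of later stages. If $t\ge\tau_i$, then $\rho>2$ near $u$. In this case (13) does not involve $\Gamma$, and the cutoffs $\Theta$ of all later stages vanish. This proves the claim.

Call a run *clean up to $i$* if, for every $k\le i$, its $k$th call avoids $\mathcal D_k$. By the claim and induction, on runs that are clean up to $i-1$, the $i$th called point is determined by $\xi_1,\dots,\xi_{i-1}$. The set $\mathcal D_i$ depends only on the independent entries $\xi_i,\dots,\xi_{m+1}$.

A given point lies in the first part of $\mathcal D_i$ for at most one value of $\xi$. If $t\ge\tau_i$, then $\Gamma(t)$ is a convex combination of at most two of $\xi_i,\dots,\xi_{m+1}$, and one weight is at least $1/2$. Changing that entry moves $\Gamma(t)$ by more than $2r$. So, given the other entries, at most one of its values yields $\|w-\Gamma(t)\|\le r/2$.

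The run therefore ceases to be clean at call $i$ with probability at most $2/\#\mathcal Z$. Summation over $i\le m$ and (17) prove the lemma. □

### 5.4. The lower bound

**Theorem 5.4.** *Let the data be as in Assumption 2.1, and let (14) or (15) hold. Then there is a sequence $\varepsilon_j\to0$ with the following property. For every deterministic or randomized method there is $f\in\mathcal F$ of the form (3) on which, almost surely,*

- *the iterates do not converge weakly, or*
- *$N(\varepsilon_j)>B(\varepsilon_j)$ for infinitely many $j$.*

*In case (15), $J$ is of class $C^p$ with bounded derivatives up to order $p$.*

*Proof.* By the Borel–Cantelli lemma, almost surely only finitely many of the events in Lemma 5.3 occur. By Fubini's theorem we can fix the secrets so that this remains true for almost every seed. For such a seed and all large $j$, (18) shows that every $\varepsilon_j$-stationary iterate among the first $m_j$ calls satisfies $(-1)^jx<-1/4$.

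Since $m_j\to\infty$, no iterate is exactly stationary, for it would satisfy this inequality for both parities of $j$. Hence $N(\varepsilon_j)\to\infty$.

If $N(\varepsilon_j)\le B(\varepsilon_j)$ for all large $j$, then infinitely many iterates satisfy $(u,e)<-\ell/4$ and infinitely many satisfy $(u,e)>\ell/4$. They do not converge weakly. □

Together with Section 4 this determines the optimal exponents.

**Corollary 5.5.** *Consider methods whose iterates converge for every $f\in\mathcal F$, and allow the constants in $O(\cdot)$ to depend on $f$.*

1. *If $\gamma<1$ and H1, H2 hold, the infimum of all $q$ for which such a method achieves $\log N(\varepsilon)=O(\varepsilon^{-q})$ on $\mathcal F$ is $\kappa$.*
2. *If $\gamma=1$ and L1, L2 hold with $n\ge5$, the infimum of all $q$ for which such a method achieves $N(\varepsilon)=O(\varepsilon^{-q})$ on $\mathcal F$ is $(n-1)/2$.*

*The values are the same for weak and for strong convergence. They do not change if randomized methods need to succeed only with positive probability.*

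*Proof.* Theorems 4.2 and 4.4 give the upper bounds. If $q$ is below the stated value, choose $q'>0$ strictly between the two. Apply Theorem 5.4 with $B(\varepsilon)=\exp(\varepsilon^{-q'})$, or with $B(\varepsilon)=\varepsilon^{-q'}$ and $p=2$, respectively. □

**Remark 5.6.** Theorem 5.4 also concerns smooth problems in finite dimensions. Take $U=H=\mathbb R^n$, $K=I$, $\alpha=1/2$, and the unit ball as $U_{\rm ad}$. Suppose that a method guarantees $N(\varepsilon)=O(\varepsilon^{-q})$ on the $C^p$ objectives in $\mathcal F$. If $n>pq+1$, its iterates diverge on one of them. Thus, for any finite $p\ge2$, a complexity exponent that is independent of the dimension is incompatible with convergence of the iterates.

## 6. A parabolic boundary control problem

### 6.1. Verification of the assumptions

We first consider (2) with $\mathfrak b=0$, $y_0=0$ and constants $u_a<0<u_b$. Let $K:L^2(\Sigma)\to H=L^2(Q)$ be its solution operator. The problems (3) then satisfy Assumption 2.1 of [16]. We have $K^*\zeta=\lambda|_\Sigma$, where

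$$-\lambda_t-\Delta\lambda=\zeta,\qquad\lambda_n=0,\qquad\lambda(1)=0. \tag{22}$$

**Proposition 6.1.** *For this problem, H1 and H2 hold with $s=1/2$. If $\sigma_{n+1}^2<\alpha<\sigma_n^2$ and $n\ge2$, then L1 and L2 hold. Moreover, $n\asymp1/\alpha$ as $\alpha\to0$.*

*Proof.* Expand $\lambda$ in the functions $\cos((k+\frac12)\pi t)\cos(l\pi x_1)\cos(j\pi x_2)$ with $k,l,j\ge0$. The estimate $\|\lambda_t\|^2+\|\Delta\lambda\|^2\le\|\zeta\|^2$ gives

$$\sum(1+k+l^2+j^2)^2\lambda_{klj}^2\le C\|\zeta\|^2 .$$

We have $\sum_j(\mu+j^2)^{-2}\le C\mu^{-3/2}$ for $\mu\ge1$. By the Cauchy–Schwarz inequality, the coefficients $v_{kl}$ of the trace on any side of $\Omega$ therefore satisfy

$$\sum(1+k+l^2)^{3/2}v_{kl}^2\le C\|\zeta\|^2 .$$

Truncation at $1+k+l^2\le m^2$ approximates $K^*$ with rank $O(m^3)$ and error $O(m^{-3/2})$. This proves H1.

For H2, let $m\ge2$ and consider on the side $x_2=0$ the span of $\sin(k\pi t)\cos(l\pi x_1)$ with $1\le k\le m^2$ and $0\le l\le m$. Let $X_m$ be the subspace of functions that vanish at $x_1=0$ and $x_1=1$, extended by zero to $\Sigma$. These spaces are nested and have dimension $m^2(m-1)$.

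Let $\psi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. For $v\in X_m$, the function $\lambda=v(t,x_1)\psi(mx_2)$ has trace $v$ and solves (22) with $\|\zeta\|\le Cm^{3/2}\|v\|$. Since $(u,v)=(Ku,\zeta)$, we obtain

$$\|\Pi_{X_m}u\|\le Cm^{3/2}\|Ku\|.$$

The Cauchy–Schwarz inequality also gives $\|v\|_{L^\infty}\le Cm^{3/2}\|v\|$. Hence $X_m$ is $Cm^{3/2}$-resolved. Inserting subspaces of the missing dimensions yields H2. In particular $\sigma_d\asymp d^{-1/2}$, and so $n\asymp1/\alpha$.

For L2, approximate the first $n$ left singular vectors by bounded functions, and let $X$ be the span of the approximations. If they are close enough, then $\|\zeta\|\le A\|K^*\zeta\|$ on $X$ with $\alpha A^2<1$. By the maximum principle, $V=K^*X\subset L^\infty(\Sigma)$. Thus $V$ is $A$-resolved for small $c_0$. □

Corollary 5.5 therefore applies with $\kappa=(1-\gamma)/(1+\gamma)$. For $\gamma=1$, convergent iterates raise the exponent $2$ in (6) to one of order $1/\alpha$.

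The upper bounds also cover the semilinear example (37) of [16]. There $\mathfrak b(y)=y^3|y|$, $y_0=1$ and

$$g(u)=\tfrac12\|y(1)-y_d\|^2_{L^2(\Omega)}+\tfrac12\|y-y_Q\|^2_{L^2(Q)}.$$

**Proposition 6.2.** *For bounded $y_d$ and $y_Q$, this problem satisfies Assumption 2.1 with $\gamma=1$ and suitable $K$ and $M$. Hence Algorithms 3.2 and 3.3 converge strongly on it, without any second-order condition.*

*Proof.* The states are uniformly bounded on $U_{\rm ad}$, see [16, §5.3.1]. Since $\mathfrak b'\ge0$, the maximum principle bounds the adjoint states $\lambda$ as well. We have $\nabla g(u)=\lambda|_\Sigma$.

Let $y=S(u)$ and $z=S(v)-S(u)$. Testing the equation for $z$ with $\lambda$ shows that the remainder in A1 equals

$$\tfrac12\|z(1)\|^2+\tfrac12\|z\|_{L^2(Q)}^2-\int_\Sigma\lambda\big(\mathfrak b(y+z)-\mathfrak b(y)-\mathfrak b'(y)z\big).$$

Its modulus is at most $C\|z\|_H^2$, where $\|z\|_H$ denotes the norm of $(z,z|_\Sigma,z(1))$ in $H=L^2(Q)\times L^2(\Sigma)\times L^2(\Omega)$.

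Let $z_0$ solve the linear heat equation with Neumann datum $v-u$ and zero initial value. Then $z-z_0$ solves a Robin problem with a bounded coefficient $\omega\ge0$ and datum $-\omega z_0$. The energy estimate gives $\|z\|_H\le C\|z_0\|_H$. Thus A1 holds when $K$ is a multiple of the map $v-u\mapsto(z_0,z_0|_\Sigma,z_0(1))$.

The first two components of this map are compact by the Aubin–Lions lemma and the trace theorem. The same argument applies to the adjoint of the third. Subtracting the adjoint equations and using the energy estimate gives A2. Finally, L1 holds for some $n$ by compactness. □

### 6.2. Failure of the Łojasiewicz–Simon inequality

The Łojasiewicz–Simon inequality at a stationary point $\bar u$ reads

$$|f(u)-f(\bar u)|^\vartheta\le C\chi(u)\quad\text{for admissible }u\text{ near }\bar u,\qquad0<\vartheta<1. \tag{23}$$

Without constraints it holds with $\vartheta=1/2$ for every quadratic $f$ whose Hessian is $\alpha I$ plus a compact operator. We show that pointwise bounds change this.

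**Theorem 6.3.** *Consider (2) with $\mathfrak b=0$, $y_0=0$, $u_a=0$, $u_b=1$, and let $\alpha\in(0,1]$. There are $\zeta_0,\zeta_1,\zeta_2\in C^\infty(\overline Q)$, $q\in\mathbb R^2$ and $u_1\in U_{\rm ad}$ such that, for*

$$J(y)=-(\zeta_0,y)-\tfrac12\sum_{i=1}^2\big((\zeta_i,y)-q_i\big)^2,$$

*the iteration $u_{k+1}=P_{U_{\rm ad}}(u_k-\alpha^{-1}\nabla f(u_k))$ has a continuum of accumulation points. All of them are stationary, and (23) holds at none of them.*

This is the undiscretized trust-region iteration of [16, §3.1.1] with model Hessian $\alpha I$, exactly solved subproblems and initial radius at least $\operatorname{diam}U_{\rm ad}$. Indeed, $g$ is concave, so the actual reduction is never smaller than the predicted one.

*Proof.* *Step 1: A planar spiral.* We use a discrete variant of the examples in [1], [13]. For a small $\eta>0$ let

$$\omega_\theta=(\cos\theta,\sin\theta),\qquad X(\theta)=(1+1/\theta)\omega_\theta,\qquad D(\theta)=X(\theta)-X(\theta+\eta e^{-\theta}).$$

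The map $(\theta,\rho)\mapsto X(\theta)+\rho\omega_\theta$ is a diffeomorphism from $\{\theta>9,\ |\rho|<\theta^{-2}\}$ onto its image. In these coordinates let $F$ be the function

$$-\int_\theta^\infty D\cdot X'+\rho\,D(\theta)\cdot\omega_\theta,$$

multiplied by smooth cutoffs in $\theta$ and $\theta^2\rho$ that equal $1$ near $\{\theta\ge10,\ \rho=0\}$.

Every derivative of $F$ is bounded by $C\eta\theta^Ce^{-\theta}$, with $C$ depending on the order. Hence $F$ extends by zero to a function in $C_c^\infty(\mathbb R^2)$ that is $O(\eta)$ in each $C^k$ norm. Differentiation in $\theta$ and $\rho$ gives $\nabla F(X(\theta))=D(\theta)$ for $\theta\ge10$.

Let $\theta_0=10$ and $\theta_{k+1}=\theta_k+\eta e^{-\theta_k}$. Then $z_k=X(\theta_k)$ satisfies

$$z_{k+1}=z_k-\nabla F(z_k).$$

Since $\theta_k\to\infty$ with increments tending to zero, the accumulation points of $(z_k)$ fill the unit circle, on which $\nabla F=0$.

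*Step 2: A representation by ridge functions.* Fourier inversion in polar coordinates gives

$$F(z)=\int_0^{2\pi}h(\theta,z\cdot\omega_\theta)\,d\theta,\qquad h(\theta,s)=\frac1{4\pi^2}\operatorname{Re}\int_0^\infty\hat F(\rho\omega_\theta)e^{i\rho s}\rho\,d\rho .$$

The function $h$ is smooth, and each of its derivatives is $O(\eta)$. Let $\psi\in C_c^\infty(-3,3)$ equal $1$ on $[-2,2]$. For a symmetric $2\times2$ matrix $A$ put

$$\Phi(z)=\frac12\int_0^{2\pi}\!\!\int_{-3}^3(z\cdot\omega_\theta-s)_+^2\,\psi(s)^2\big(\omega_\theta^TA\omega_\theta-\partial_s^3h(\theta,s)\big)\,ds\,d\theta .$$

The third derivative of the inner integral, including the factor $1/2$, with respect to $z\cdot\omega_\theta$ is the weight at $s=z\cdot\omega_\theta$. The resulting cubic term $(\omega_\theta^TA\omega_\theta)(z\cdot\omega_\theta)^3/6$ integrates to zero over $\theta$. Hence $\Phi+F$ is a quadratic polynomial on $|z|\le2$. Its Hessian is

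$$c_1\int_0^{2\pi}(\omega_\theta^TA\omega_\theta)\,\omega_\theta\omega_\theta^T\,d\theta+O(\eta),\qquad c_1=\int_{-3}^0\psi^2,$$

where the remainder does not depend on $A$.

The integral defines an invertible linear map on symmetric matrices that sends $I$ to $\pi I$. We can thus choose $A=(\pi c_1)^{-1}I+O(\eta)$ such that the Hessian equals $I$. For small $\eta$, the last factor in the definition of $\Phi$ is then strictly positive.

Choose $\tilde\psi\in C_c^\infty(0,4\pi)$ with $\sum_{k\in\mathbb Z}\tilde\psi(\theta+2\pi k)^2=1$, and rewrite the outer integral over $(0,4\pi)$ with the weight $\tilde\psi^2$. We map $(-3,3)\times(0,4\pi)$ affinely onto the part $x_2=0$ of $\Sigma$ and absorb the smooth square root of the total weight. This gives smooth functions $\phi=(\phi_1,\phi_2)$ and $\phi_0$, compactly supported in that part, and $q\in\mathbb R^2$ such that

$$\Phi(z)=\frac12\int_\Sigma(z\cdot\phi+\phi_0)_+^2=\frac12|z|^2+q\cdot z+\text{const}-F(z)\qquad\text{for }|z|\le2. \tag{24}$$

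*Step 3: The control problem.* Put $z(u)=\int_\Sigma\phi u-q$ and

$$f(u)=\alpha\Big(\tfrac12\|u\|^2-\tfrac12|z(u)|^2-(\phi_0,u)\Big).$$

As in the proof of Proposition 6.1, each $\phi_i$ is the image under $K^*$ of a smooth function. So $f$ has the stated form. We first take $u_b\ge2\|\phi\|_\infty+\|\phi_0\|_\infty$. Dividing $u$, $q$ and $\phi_0$ by $u_b$ afterwards gives the bound $1$.

Let $u_1=(z_0\cdot\phi+\phi_0)_+$. We have $u-\alpha^{-1}\nabla f(u)=z(u)\cdot\phi+\phi_0$. Thus (24) and induction give

$$u_{k+1}=(z_k\cdot\phi+\phi_0)_+,\qquad z(u_{k+1})=\nabla\Phi(z_k)-q=z_{k+1}.$$

The accumulation points are the controls $(\bar z\cdot\phi+\phi_0)_+$ with $|\bar z|=1$. The map $z(\cdot)$ sends such a control to $\bar z$, so they are distinct and stationary.

Finally, $|z_{k+1}-z_k|\asymp e^{-\theta_k}$. Concavity of $g$ gives

$$f(u_k)-f(u_{k+1})\ge\tfrac\alpha2\|u_{k+1}-u_k\|^2\ge c\,(\theta_{k+1}-\theta_k)e^{-\theta_k}.$$

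Summation yields $f(u_k)-f(\bar u)\ge ce^{-\theta_k}$ for every accumulation point $\bar u$. The length of a projected gradient step is nondecreasing in the step size, and $\alpha\le1$. Hence

$$\chi(u_k)\le\|u_{k+1}-u_k\|\le Ce^{-\theta_k}.$$

Along a subsequence that converges to $\bar u$, this contradicts (23) for every $\vartheta<1$. □

## 7. Conclusions

Under Assumption 2.1, strong convergence of the entire sequence of controls can be achieved with inexact state and adjoint solves. No convexity, second-order condition or Łojasiewicz inequality is needed.

Under the conditions of Section 2.3, we have determined the cost of this guarantee up to lower-order terms in the exponent. For Hölder continuous derivatives it has the same exponential order as our bound for global minimization. For Lipschitz continuous derivatives with $n\ge5$ possibly nonconvex directions, the exponent is $(n-1)/2$. In particular, on a class that includes the Hölder problems of Section 6.1, no method that needs only polynomially many solves can guarantee convergent iterates.

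For the standard trust-region iteration, box constraints can prevent convergence even when the objective is quadratic and the data are smooth. Whether real analytic data restore a Łojasiewicz-type inequality for box-constrained parabolic problems is not decided here.
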